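\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amssymb,bm,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Dil}{\mathsf{S}}
\DeclareMathOperator{\supp}{supp}
\numberwithin{equation}{section}

\begin{document}
\title[Repeatable deformed exponential families]{Rigidity of Repeatable Deformed Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matsuzoe and Takatsu introduced repetitions of a deformed exponential family, which are consistent systems of joint densities of deformed exponential form. We study them when the range of each density is a nondegenerate interval. Every repetition is then a mixture of Gibbs densities. We prove that either the partition function is constant along the family at almost every temperature of the mixture, or the joint densities are given by $q$-exponential functions or by a Kr\"atzel function. This determines which standard (entropy-maximizing) families are the first marginal of a repetition. For an infinite reference measure, we also find all deformed exponential functions that can be used for every sample size at once. They are the sums of at most two exponentials and the Kr\"atzel functions of order zero.
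\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $\mu$ be a Radon measure with full support on a topological space $\X$, and let $\mathcal{P}(\mu)$ be the set of positive probability densities with respect to $\mu$. Take an open interval $I\subset(0,\infty)$ and smooth functions $\tau$ on $I$ and $h$ on $\tau(I)$ with $\tau'>0$ and $h''>0$. The inverse of $h'\circ\tau$ is the \emph{deformed exponential function} $\exp_{h,\tau}$. Every positive smooth function with positive derivative on an open interval arises in this way. The basic example is
\[
\exp_q(s)\coloneqq[1+(1-q)s]^{\frac1{1-q}}\quad\text{for }q\neq1,\qquad \exp_1(s)\coloneqq e^s.
\]
By an \emph{$(h,\tau)$-exponential family} we mean a connected manifold $\M\subset\mathcal{P}(\mu)$ of dimension $n\geq1$, consisting of $I$-valued densities, with a global coordinate system $\theta$ such that
\begin{equation}\label{family}
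u_p\coloneqq h'\circ\tau\circ p=\langle\theta(p),T\rangle-c-\psi(p)\quad\text{on }\X\quad\text{for }p\in\M.
\end{equation}
Here $T\colon\X\to\R^n$ and $c\colon\X\to\R$ are continuous and $\psi\in C^\infty(\M)$. The family is \emph{standard} if one can take $c=0$. Under integrability assumptions, the members of a standard family are constrained maximizers of the entropy $-\int h(\tau(p))d\mu$ (see \cite[Proposition~6.3]{MT}). We work under the following condition.

\begin{condition}\label{cond}
For each $p\in\M$, the set $p(\X)$ is an interval with nonempty interior.
\end{condition}

It holds if $\X$ is connected and $\M$ does not contain a constant density, in particular for every family on $\R^d$ with the Lebesgue measure.

The products $p^{\otimes k}$ of the members of an exponential family form an exponential family again. Matsuzoe and Takatsu \cite[Definition~1.4]{MT} proposed a substitute for these products in the deformed case. For a function $\Phi$ on $\X$, write $\Phi^{+k}(x_1,\dots,x_k)\coloneqq\sum_{j=1}^k\Phi(x_j)$.

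\begin{definition}\label{rep}
A \emph{repetition} of $\M$ is a sequence of injections $\iota_k\colon\M\to\mathcal{P}(\mu^{\otimes k})$, $k\in\N$, such that, for $p\in\M$ and $\bm{x}\in\X^k$,
\begin{align}
\iota_k(p)(\bm{x})&=A_k\left(b_k(p)u_p^{+k}(\bm{x})-\psi_k(p)\right),\label{form}\\
\iota_k(p)(\bm{x})&=\int_\X\iota_{k+1}(p)(\bm{x},y)\,d\mu(y).\label{marg}
\end{align}
Here $b_k>0$ and $\psi_k$ are smooth functions on $\M$, and $A_k$ is a positive nondecreasing smooth function on an open interval. The repetition is \emph{faithful} if $\iota_1(p)=p$ for all $p\in\M$.
\end{definition}

In \cite{MT} the function $A_k$ is written as $\alpha_k\circ\exp_{h,\tau}$, and some further regularity of $\iota_k(\M)$ is required. Our necessary conditions therefore apply to all repetitions in the sense of \cite{MT}. For the converse statements, see Remark~\ref{regular}.

Apart from exponential families, two families of $q$-Gaussian densities are shown in \cite{MT} to have a repetition. We ask what other repetitions there are. Mere existence says little. Whatever $(h,\tau)$ is, the products of the normalized functions $e^{u_p}$ form a repetition as soon as $\int e^{u_p}d\mu$ is finite and smooth in $p$. The problem is to find the repetitions with dependent observations, and to see which deformed exponential functions admit a faithful one.

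The answer involves one more special function. For $\gamma>0$, the \emph{Kr\"atzel function} of order zero \cite{Kr} is
\[
\K_\gamma(y)\coloneqq\int_0^\infty\exp\left(-y\beta-\beta^{-\gamma}\right)\frac{d\beta}{\beta}\quad\text{for }y>0.
\]
For instance, $\K_1(y)=2K_0(2\sqrt y)$, where $K_0$ is the modified Bessel function. Our first result describes all repetitions.

\begin{theorem}\label{thm1}
Let $(\iota_k)_{k\in\N}$ be a repetition of an $(h,\tau)$-exponential family $\M$ satisfying Condition~\ref{cond}. Then there exist smooth functions $\omega>0$ and $\eta$ on $\M$ and a probability measure $m$ on $\R$ with the following properties. Set
\[
H_p\coloneqq\eta(p)-\omega(p)u_p,\qquad Z_p(\beta)\coloneqq\int_\X e^{-\beta H_p}d\mu.
\]
Then $Z_p<\infty$ holds $m$-a.e.,
\begin{equation}\label{mix}
\iota_k(p)=\int_\R Z_p(\beta)^{-k}\exp\left(-\beta H_p^{+k}\right)dm(\beta)\quad\text{for }p\in\M\text{ and }k\in\N,
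\end{equation}
and at least one of the following holds.
\begin{enumerate}
\item[(R)] For all $p,p'\in\M$, we have $Z_p=Z_{p'}$ $m$-a.e.
\item[(Q)] $Z_p(\beta)=a(p)\beta^{-\lambda}$ and $dm\propto\beta^{r}e^{-\beta}d\beta/\beta$.
\item[(K)] $Z_p(\beta)=z\exp(a(p)\beta^{-\gamma})$ and $dm\propto\exp(-r\beta^{-\gamma}-\beta)d\beta/\beta$.
\end{enumerate}
In {\rm(Q)} and {\rm(K)}, the variable $\beta$ ranges over $(0,\infty)$, which carries $m$, the function $a$ is positive and smooth on $\M$, and $\lambda,\gamma,r,z$ are positive constants. Conversely, under {\rm(Q)} or {\rm(K)}, the formula~\eqref{mix} defines a repetition provided that $\iota_1$ is injective.
\end{theorem}

The joint densities are $q$-exponential functions of $H_p^{+k}$ in type (Q), with $q$ depending on $k$, and Kr\"atzel functions of $H_p^{+k}$ in type (K) (see Proposition~\ref{explicit}). In type (R), which includes location families, the form of $m$ is not determined. We do not attempt to describe the families of type (R) in general.

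For a standard family, type (R) degenerates and we obtain a complete list. Set
\[
\mathcal{U}\coloneqq\bigcup_{p\in\M}u_p(\X),\qquad V_p(t)\coloneqq\mu\left(\{u_p\geq\sup u_p-t\}\right)\quad\text{for }t\geq0.
\]
Only the restriction of $\exp_{h,\tau}$ to $\mathcal{U}$ enters the definition of $\M$.

\begin{theorem}\label{thm2}
Let $\M$ be a standard $(h,\tau)$-exponential family satisfying Condition~\ref{cond}. Then $\M$ has a faithful repetition if and only if, for some constants $\omega>0$ and $\eta\in\R$, one of the following holds for all $s\in\mathcal{U}$, $p\in\M$ and $t\geq0$.
\begin{enumerate}
\item[(i)] $\exp_{h,\tau}(s)=C+e^{\omega s-\eta}$, where $C\geq0$.
\item[(ii)] $\exp_{h,\tau}(s)=(\eta-\omega s)^{\frac1{1-q}}$ and $V_p(t)=a(p)t^\lambda$, where $q>1$ and $\lambda,a(p)>0$.
\item[(iii)] $\exp_{h,\tau}(s)=C\K_\gamma(\eta-\omega s)$ and
\[
V_p(t)=z\sum_{j=0}^\infty\frac{(a(p)t^\gamma)^j}{j!\,\Gamma(\gamma j+1)},\quad\text{where }C,\gamma,z,a(p)>0.
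\]
\end{enumerate}
The faithful repetition is unique if it exists.
\end{theorem}

Only (i) can occur if $\mu(\X)<\infty$, and $C=0$ in (i) if $\mu(\X)=\infty$. In (iii), every density attains its maximum on a set of positive measure. This leads to a characterization of the $q$-exponential function.

\begin{corollary}\label{cor}
Let $\M$ be a standard $(h,\tau)$-exponential family satisfying Condition~\ref{cond}. Assume that $\mu(\X)=\infty$ and that $\mu(\{p=\sup p\})=0$ for some $p\in\M$. Then every repetition either consists of product densities or is of type {\rm(Q)}. If there is a faithful repetition, then $\exp_{h,\tau}$ coincides on $\mathcal{U}$ with $\exp_q$ for some $q\geq1$, up to an affine change of the variable.
\end{corollary}

The functions $\alpha_k$ are introduced in \cite{MT} for the sake of the marginal condition~\eqref{marg}, and the choice $\alpha_k=\mathrm{id}_I$ is mentioned there as an option when this condition is given up \cite[Remark~7.10]{MT}. Our last result tells when one can have both. The family need not be standard here.

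\begin{theorem}\label{thm3}
Let $\mu(\X)=\infty$ and let $\M$ be an $(h,\tau)$-exponential family satisfying Condition~\ref{cond}. Suppose that $\M$ has a repetition in which $A_k=A$ does not depend on $k$. Then, on an interval which is unbounded below and contains all the arguments in~\eqref{form}, either
\begin{equation}\label{list}
A(s)=C_1e^{\omega_1s}+C_2e^{\omega_2s}\qquad\text{or}\qquad A(s)=C\K_\gamma(\eta-\omega s),
\end{equation}
where $\eta\in\R$ and the other constants are positive. Conversely, each function $A$ in~\eqref{list} is the deformed exponential function of a family which satisfies the same assumptions and has a faithful repetition with $A_k=A$ for all $k$.
\end{theorem}

Let us compare these results with earlier work. Exchangeable laws whose densities are functions of a sum are known to be mixtures of exponential families; see Ressel \cite{Re} and Diaconis and Freedman \cite{DF}, and Kano \cite{Ka} for elliptical densities. In physics such mixtures are called superstatistics \cite{BC}. A gamma-distributed inverse temperature is known to produce $q$-Gaussian densities, and Hahn, Jiang and Umarov \cite{HJU} discussed this in terms of exchangeability. The representation theorems concern one law at a time and leave the mixing measure free. Davis et al.\ \cite{Da} singled out the gamma distribution for the kinetic energy by assuming that a conditional mode is affine. Hanel, Thurner and Gell-Mann \cite{HTG} observed that, for a fixed entropy, a change of state acts on the superstatistical kernel through the affine group of the line. Our proofs compare such actions for different sample sizes. This determines the partition function and the mixing measure together, with no prior assumption on the form of either.

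Section~\ref{pre} collects facts on Laplace transforms. In Section~\ref{gibbs} we turn the definition of a repetition into an equation for measures on $\R$ and compute the repetitions of types (Q) and (K). Theorems~\ref{thm1}, \ref{thm2} and \ref{thm3} are proved in Sections~\ref{pf1}, \ref{pf2} and \ref{pf3}. Examples are given in Remark~\ref{examples}.

\section{Preliminaries}\label{pre}
\subsection{Notation}
We write $\beta$ for the coordinate of $\R$ and set $D\coloneqq\beta\,d/d\beta$. For $\sigma>0$, let $\Dil_\sigma\nu$ be the push-forward of a measure $\nu$ by $\beta\mapsto\sigma\beta$, so that $\Dil_\sigma(f\nu)=f(\cdot/\sigma)\Dil_\sigma\nu$. For functions of $\beta$, the relation $f\equiv g$ means that $f-g$ is a constant multiple of $\beta$. Additive constants are \emph{not} ignored in this relation. Set
\[
\phi_0(\beta)\coloneqq-\log\beta,\qquad\phi_\gamma(\beta)\coloneqq\beta^{-\gamma}\quad\text{for }\gamma>0.
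\]
The function $\K_\gamma$ is a smooth bijection of $(0,\infty)$ with negative derivative, and
\begin{equation}\label{Kint}
\int_0^\infty\exp\left(-B\beta^{-\gamma}-y\beta\right)\frac{d\beta}\beta=
\begin{cases}\K_\gamma(B^{1/\gamma}y)&\text{if }B,y>0,\\ \infty&\text{otherwise.}\end{cases}
\end{equation}

\subsection{Laplace transform}
A measure $\nu$ on $\R$ \emph{represents} a real function $F$ on a set $J$ if $F(s)=\int e^{\beta s}d\nu(\beta)$ for $s\in J$. If $J$ has nonempty interior, then $\nu$ is unique. We use two classical results.

\begin{proposition}[{Bernstein and Widder; see \cite[Theorem~5.5.4]{Ak}}]\label{widder}
Let $J$ be an open interval and let $F$ be continuous on $J+J$. If the kernel $F(s+t)$ is positive semidefinite on $J\times J$, then $F$ is represented on $J+J$ by a measure.
\end{proposition}

\begin{proposition}[Deny \cite{De}; see also \cite{LR}]\label{deny}
Let $\pi$ be a probability measure on $\R$ whose support generates a dense subgroup. If a continuous function $Q\geq0$ satisfies $Q(t)=\int Q(t+s)d\pi(s)$ for all $t\in\R$, then $Q(t)=C_0+C_1e^{\gamma t}$ for some $C_0,C_1\geq0$ and $\gamma\neq0$.
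\end{proposition}

\subsection{Partition function}
Let $v$ be a nonconstant continuous function on $\X$ and set
\[
\kappa(\beta)\coloneqq\log\int_\X e^{\beta v}d\mu\in(-\infty,\infty].
\]
By H\"older's inequality, the set $\{\kappa<\infty\}$ is convex and $\kappa$ is strictly convex on it. In its interior, $\kappa$ is analytic and $\kappa''>0$. Below, $\Lambda$ stands for either $(0,\infty)$ or $(-\infty,0)$.

\begin{lemma}\label{kappa}
\begin{enumerate}
\item\label{chord}
For $\sigma\in(0,\infty)\setminus\{1\}$ and $\xi\in\R$, there is at most one $\beta\neq0$ such that $\kappa(\beta)$ and $\kappa(\sigma\beta)$ are finite and $\kappa(\sigma\beta)-\kappa(\beta)=\xi\beta$.
\item\label{limit}
If $\kappa$ is finite on $\Lambda$, then $\kappa(\beta)\to\log\mu(\X)$ as $\beta\to0$ in $\Lambda$.
\item\label{power}
Assume that $\mu(\X)=\infty$, that $\kappa$ is finite on $(0,\infty)$, and that $\kappa''$ is proportional to $\beta^{-\gamma-2}$ there for some $\gamma\in\R$. Then $\gamma\geq0$, and $\kappa-L\phi_\gamma$ is affine on $(0,\infty)$ for some $L>0$.
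\item\label{smooth}
Let $\M$ be an $(h,\tau)$-exponential family. If $\int e^{\beta u_p}d\mu$ is finite for all $(p,\beta)\in\M\times\Lambda$, then it is smooth on $\M\times\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
The equation in Claim~\eqref{chord} says that the chord of $\kappa$ between $\beta$ and $\sigma\beta$ has slope $\xi/(\sigma-1)$. Both endpoints of the chord increase strictly with $\beta$, and hence so does its slope.

For Claim~\eqref{limit}, use dominated convergence on $\{\beta v>0\}$ and monotone convergence on its complement. Claim~\eqref{power} follows by integrating twice, since $\gamma<0$ would give $\kappa$ a finite limit at $0$.

Under the assumption of Claim~\eqref{smooth}, the Laplace transform $(y,y_0)\mapsto\int e^{\langle y,T\rangle-y_0c}d\mu$ is finite on the open set $\{\beta(\theta(p),1)\mid p\in\M,\ \beta\in\Lambda\}\subset\R^{n+1}$. It is therefore analytic there, and the claim follows from~\eqref{family}.
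\end{proof}

\section{Gibbs mixture}\label{gibbs}
Let $\M$ satisfy Condition~\ref{cond} and let $(\iota_k)_{k\in\N}$ be a repetition. Set
\[
v_p\coloneqq b_1(p)u_p-\psi_1(p),\qquad\kappa_p(\beta)\coloneqq\log\int_\X e^{\beta v_p}d\mu,\qquad\sigma_k\coloneqq\frac{b_k}{b_1}.
\]
Then~\eqref{form} reads
\[
\iota_k(p)=A_k\left(\sigma_k(p)\left(v_p^{+k}+\xi_k(p)\right)\right)
\]
with $\xi_k\in C^\infty(\M)$, where $\sigma_1=1$ and $\xi_1=0$. For a fixed $p$, the next lemma is a theorem of de Finetti type, and we follow the approach by positive definite functions of \cite{Re}.

\begin{lemma}\label{repr}
For each $k\in\N$, there is a measure $\rho_k$ on $\R$, independent of $p$, which represents $A_k$ at all the arguments in~\eqref{form}. The measure $\rho\coloneqq\rho_1$ is not concentrated at $0$. For $p\in\M$, the measure $e^{\kappa_p}\rho$ is a probability measure, and
\begin{gather}
\iota_k(p)=\int_\R\exp\left(\beta v_p^{+k}-(k-1)\kappa_p(\beta)\right)d\rho(\beta),\label{mix0}\\
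\Dil_{\sigma_k(p)}\rho_k=\exp\left(-(k-1)\kappa_p-\xi_k(p)\beta\right)\rho.\label{key}
\end{gather}
\end{lemma}
\begin{proof}
Fix $p$. The set $J\coloneqq v_p(\X)$ is a nondegenerate interval and $v_p^{+k}(\X^k)=kJ$. Set $F_k(s)\coloneqq A_k(\sigma_k(p)(s+\xi_k(p)))$ for $s\in kJ$.

Split a random vector with density $\iota_{Nk}(p)$ into $N$ blocks $Y_1,\dots,Y_N$ of length $k$. By symmetry and~\eqref{marg}, any two blocks have the joint density $\iota_{2k}(p)$. For a bounded measurable function $\varphi$ on $\X^k$, we thus have
\[
0\leq\mathbb{E}\Big[\Big(\sum_{i=1}^N\varphi(Y_i)\Big)^2\Big]\leq N\|\varphi\|_\infty^2+N(N-1)\int(\varphi\otimes\varphi)\,\iota_{2k}(p)\,d\mu^{\otimes2k}.
\]
Letting $N\to\infty$ shows that the last integral is nonnegative. Given finitely many $s_i\in kJ$ and $a_i\in\R$, choose nonempty open sets $U_i$ of finite measure on which $|kv_p-s_i|<\varepsilon$. Take $\varphi=\sum_ia_i\mu(U_i)^{-k}\mathbf{1}_{U_i^k}$ and let $\varepsilon\downarrow0$. This gives $\sum_{i,j}a_ia_jF_{2k}(s_i+s_j)\geq0$.

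By Proposition~\ref{widder}, a measure $\nu_{2k}$ represents $F_{2k}$ in the interior of $2kJ$. The representation extends to any endpoint belonging to $2kJ$, by the continuity of $F_{2k}$ and by monotone convergence on $\{\beta>0\}$ and $\{\beta\leq0\}$ separately.

If $\nu_{k+1}$ represents $F_{k+1}$ on $(k+1)J$, then $e^{\kappa_p}\nu_{k+1}$ represents $F_k$ on $kJ$ by~\eqref{marg} and Tonelli's theorem. Hence every $F_k$ has a representing measure $\nu_k$, and $\nu_k=e^{\kappa_p}\nu_{k+1}$ by uniqueness. Moreover, $\int e^{\kappa_p}d\nu_1=\int\iota_1(p)d\mu=1$. Thus the measures $\nu_k$ have the same null sets, $\kappa_p$ is finite almost everywhere for them, and $\nu_k=e^{-(k-1)\kappa_p}\nu_1$.

Define $\rho_{k,p}$ by $\nu_k=e^{\xi_k(p)\beta}\Dil_{\sigma_k(p)}\rho_{k,p}$. It represents $A_k$ on the nondegenerate interval $W_{k,p}$ formed by the arguments in~\eqref{form}. For each $\bm{x}$ the argument is continuous in $p$, so $W_{k,p}\cap W_{k,p'}$ has nonempty interior for $p'$ close to $p$. By uniqueness $\rho_{k,p}$ is locally constant in $p$, and hence constant. This proves~\eqref{mix0} and~\eqref{key}. If $\rho$ were concentrated at $0$, then $\iota_1(p)$ would not depend on $p$, contrary to injectivity.
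\end{proof}

Next we compute the two explicit systems of Theorem~\ref{thm1}.

\begin{proposition}\label{explicit}
Let $H_p=\eta(p)-\omega(p)u_p$ with smooth functions $\omega>0$ and $\eta$, and define $\iota_k$ by~\eqref{mix}. Under {\rm(Q)} or {\rm(K)}, we have $\inf H_p=0$. Under {\rm(Q)}, for $t\geq0$,
\begin{gather}
\mu(\{H_p\leq t\})=\frac{a(p)t^\lambda}{\Gamma(\lambda+1)},\label{volQ}\\
\iota_k(p)=\frac{\Gamma(r+\lambda k)}{\Gamma(r)a(p)^k}\left(1+H_p^{+k}\right)^{-r-\lambda k}.\label{denQ}
\end{gather}
Under {\rm(K)}, for $t\geq0$,
\begin{gather}
\mu(\{H_p\leq t\})=z\sum_{j=0}^\infty\frac{(a(p)t^\gamma)^j}{j!\,\Gamma(\gamma j+1)},\label{volK}\\
\iota_k(p)=\frac{1}{z^k\K_\gamma(r^{1/\gamma})}\K_\gamma\left((r+ka(p))^{1/\gamma}\left(1+H_p^{+k}\right)\right).\label{denK}
\end{gather}
In both cases $(\iota_k)_{k\in\N}$ is a repetition if $\iota_1$ is injective.
\end{proposition}
\begin{proof}
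The measures on $[0,\infty)$ with the distribution functions in~\eqref{volQ} and~\eqref{volK} have the Laplace transforms $a(p)\beta^{-\lambda}$ and $z\exp(a(p)\beta^{-\gamma})$, respectively. By uniqueness, they are the push-forwards of $\mu$ by $H_p$. Since $H_p$ is continuous and $\mu$ has full support, $\inf H_p=0$. The formulas~\eqref{denQ} and~\eqref{denK} follow from Euler's integral and~\eqref{Kint}.

These densities have the form~\eqref{form} with the functions
\[
A_k(s)=(-s)^{-r-\lambda k}\qquad\text{and}\qquad A_k(s)=\frac{\K_\gamma(-s)}{z^k\K_\gamma(r^{1/\gamma})}
\]
on $(-\infty,0)$, respectively. In the first case the factor depending on $p$ is absorbed into $b_k$ and $\psi_k$. The normalization and~\eqref{marg} are clear from~\eqref{mix}. By~\eqref{marg}, the injectivity of $\iota_1$ implies that of $\iota_k$.
\end{proof}

\section{Proof of Theorem~\ref{thm1}}\label{pf1}
We keep the notation of Lemma~\ref{repr} and distinguish two cases according to whether $\sigma_2$ is constant.

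\begin{lemma}\label{const}
If $\sigma_2$ is constant on $\M$, then~\eqref{mix} and {\rm(R)} hold with $H_p=-v_p$ and $m=e^{\kappa_p}\rho$.
\end{lemma}
\begin{proof}
Fix $p_0\in\M$ and set $m\coloneqq e^{\kappa_{p_0}}\rho$ and $y(p)\coloneqq\xi_2(p_0)-\xi_2(p)$. By~\eqref{key} with $k=2$, we have $\kappa_p=\kappa_{p_0}+y(p)\beta$ $\rho$-a.e. Hence
\[
\int_\R e^{y(p)\beta}dm(\beta)=\int_\R e^{\kappa_p}d\rho=1.
\]
Since $m\neq\delta_0$, its Laplace transform is strictly convex where it is finite, and takes the value $1$ at most twice. As $y$ is continuous on the connected manifold $\M$ and $y(p_0)=0$, we get $y=0$. The assertion now follows from~\eqref{mix0}.
\end{proof}

The other case is the main step.

\begin{proposition}\label{nonconst}
Assume that $\sigma_2$ is not constant. Then $\mu(\X)=\infty$, the measure $\rho$ is concentrated on $(0,\infty)$, and
\begin{equation}\label{rho}
d\rho=C\exp\left(-B\phi_\gamma(\beta)-y_0\beta\right)\frac{d\beta}\beta
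\end{equation}
for some $\gamma\geq0$, $B,C>0$ and $y_0\in\R$. Moreover,
\begin{equation}\label{kap}
\kappa_p(\beta)=L(p)\phi_\gamma(\beta)+M(p)\beta+\log z(p)\quad\text{for }p\in\M\text{ and }\beta>0
\end{equation}
with smooth functions $L>0$, $M$ and $z>0$ on $\M$. The function $L$ is constant if $\gamma=0$, and $z$ is constant if $\gamma>0$.
\end{proposition}
\begin{proof}
We first show that $\rho$ has a smooth density on a half-line. By~\eqref{key}, $\supp\rho=\sigma_2(p)\supp\rho_2$ for all $p$. The ratios $\sigma_2(p)/\sigma_2(p')$ fill a neighborhood of $1$, so $\supp\rho$ is invariant under all dilations. Since $\supp\rho$ contains a nonzero point, it contains one of the two open half-lines, say $\Lambda$. Each $\kappa_p$ is finite $\rho$-a.e., and hence on the whole of $\Lambda$ by convexity. By Lemma~\ref{kappa}\eqref{smooth}, $\kappa_p(\beta)$ is smooth on $\M\times\Lambda$.

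Choose a smooth curve $t\mapsto p_t$, defined near $t=0$, along which $\varepsilon_2$ does not vanish, where
\[
\varepsilon_k(t)\coloneqq\frac{d}{dt}\log\sigma_k(p_t).
\]
We write $\kappa$ for $\kappa_{p_t}$, a dot for $\partial/\partial t$ and a prime for $\partial/\partial\beta$. Regard measures on $\Lambda$ as distributions in the variable $\log|\beta|$. In this variable $D$ is the derivative and $\Dil_\sigma$ is the translation by $\log\sigma$. Thus $\partial/\partial t+\varepsilon_kD$ annihilates the left-hand side of~\eqref{key}. Applying it to the right-hand side gives
\begin{equation}\label{ode}
\varepsilon_kD\rho=\left[(k-1)(\dot\kappa+\varepsilon_kD\kappa)+(\dot\xi_k+\varepsilon_k\xi_k)\beta\right]\rho\quad\text{on }\Lambda.
\end{equation}
For $k=2$, this is a nonsingular linear differential equation of first order with smooth coefficients. Since $\rho$ is a nonzero positive solution, $d\rho=e^wd\beta/|\beta|$ on $\Lambda$ for some $w\in C^\infty(\Lambda)$.

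Next we compare the sample sizes two and three. By~\eqref{ode},
\[
\dot\kappa\equiv\varepsilon_2(Dw-D\kappa),\qquad2\dot\kappa\equiv\varepsilon_3(Dw-2D\kappa),
\]
and therefore
\[
(2\varepsilon_2-\varepsilon_3)Dw\equiv2(\varepsilon_2-\varepsilon_3)D\kappa.
\]
We have $D\kappa\not\equiv0$ because $\kappa''>0$. If $2\varepsilon_2=\varepsilon_3$ at some $t$, then $\varepsilon_2=\varepsilon_3$ and so $\varepsilon_2=0$, which is excluded. Hence $\zeta\coloneqq2(\varepsilon_3-\varepsilon_2)/(2\varepsilon_2-\varepsilon_3)$ is a smooth function of $t$, and
\begin{equation}\label{two}
Dw\equiv-\zeta D\kappa,\qquad\dot\kappa\equiv-\varepsilon_2(\zeta+1)D\kappa.
\end{equation}

The first relation says that $w+\zeta\kappa$ is affine in $\beta$. Since $e^\kappa\rho$ is finite, the function $e^{(1-\zeta)\kappa}/|\beta|$ is integrable near $0$ in $\Lambda$. By Lemma~\ref{kappa}\eqref{limit}, this is possible only if $\mu(\X)=\infty$ and $\zeta>1$. Then $\kappa(0)=\infty$, so $\{\kappa<\infty\}=\Lambda$ by convexity and $\rho$ is concentrated on $\Lambda$. As $A_1$ is nondecreasing, $\Lambda=(0,\infty)$.

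The function $w''=-\zeta\kappa''$ does not depend on $t$. Together with the second relation in~\eqref{two}, this yields
\[
\dot\zeta\kappa''=-\zeta\dot\kappa''=\varepsilon_2\zeta(\zeta+1)\left(\beta\kappa'''+2\kappa''\right).
\]
The coefficient on the right does not vanish. Hence $\kappa_{p_0}''$ is proportional to a power of $\beta$. By Lemma~\ref{kappa}\eqref{power}, $\kappa_{p_0}$ has the form~\eqref{kap} for some $\gamma\geq0$, and~\eqref{rho} follows with $B=\zeta(0)L(p_0)$.

Finally, let $p\in\M$ be arbitrary and set $\sigma\coloneqq\sigma_2(p)/\sigma_2(p_0)$. By~\eqref{key} with $k=2$,
\[
(w-\kappa_p)(\beta)\equiv(w-\kappa_{p_0})(\beta/\sigma).
\]
Dilations preserve the span of $\phi_\gamma$, $\beta$ and $1$. They leave unchanged the coefficient of $\phi_0$ if $\gamma=0$, and the constant term if $\gamma>0$. This gives~\eqref{kap} and the last assertion. The coefficients are smooth in $p$ because $\kappa_p(\beta)$ is, and $L>0$ by strict convexity.
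\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
The converse is contained in Proposition~\ref{explicit}. By Lemma~\ref{const}, we may assume that $\sigma_2$ is not constant. Set $y(p)\coloneqq y_0-M(p)$. By Proposition~\ref{nonconst}, the probability measure $e^{\kappa_p}\rho$ is
\[
Cz(p)\exp\left(-(B-L(p))\phi_\gamma(\beta)-y(p)\beta\right)\frac{d\beta}\beta.
\]
Its finiteness forces $B>L(p)$ and $y(p)>0$. Define
\[
H_p\coloneqq\frac{M(p)-v_p}{y(p)},\qquad m_p\coloneqq\Dil_{y(p)}(e^{\kappa_p}\rho).
\]
Then $Z_p(\beta)=z(p)\exp(L(p)\phi_\gamma(\beta/y(p)))$, and~\eqref{mix0} becomes~\eqref{mix} with $m_p$ in place of $m$.

If $\gamma=0$, then $Z_p$ and $m_p$ are as in (Q) with the constants $\lambda=L$ and $r=B-L$. If $\gamma>0$, then they are as in (K) with $a(p)=L(p)y(p)^\gamma$ and $r=(B-L(p))y(p)^\gamma$. Here $r$ does not depend on $p$, since $Cz\K_\gamma(r^{1/\gamma})=1$ by~\eqref{Kint}. Thus $m_p$ is independent of $p$ in both cases.
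\end{proof}

\begin{remark}
\begin{enumerate}
\item
Suppose that $Z_p$ is finite and independent of $p$ on a compact subset of $(0,\infty)$. For any probability measure $m$ on this set, \eqref{mix} satisfies~\eqref{form} and~\eqref{marg} with $A_k(s)=\int e^{\beta s}Z_p(\beta)^{-k}dm(\beta)$. Hence there is no analogue of~\eqref{rho} in type (R).
\item
The partition functions in (Q) and (K) generate the gamma and the compound Poisson--gamma families. These belong to the Tweedie class, which Bar-Lev and Enis \cite{BE} obtained from a reproducibility property of independent sums. In both cases $m$ is a conjugate prior as in \cite{DY}, with $d\beta/\beta$ in place of the Lebesgue measure.
\end{enumerate}
\end{remark}

\section{Proof of Theorem~\ref{thm2}}\label{pf2}
In a standard family one can rescale $\theta$, that is, change the temperature. This leaves almost no room for type (R).

\begin{lemma}\label{ray}
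Let $\M$ be a standard family satisfying Condition~\ref{cond}. For a repetition of type {\rm(R)}, we have $m=(1-\varepsilon)\delta_0+\varepsilon\delta_{\beta_1}$ with $\beta_1>0$ and $\varepsilon\in(0,1]$.
\end{lemma}
\begin{proof}
Fix $p\in\M$. Since $p$ is not constant, $\theta(p)\neq0$. Choose $p'\neq p$ such that $\theta(p')$ is a positive multiple of $\theta(p)$. Then $H_{p'}=\sigma H_p+\xi$ for some $\sigma>0$ and $\xi\in\R$. If $\sigma=1$, then~\eqref{mix} gives $\iota_1(p')=\iota_1(p)$. Hence $\sigma\neq1$. With $\kappa\coloneqq\log Z_p$, the condition (R) implies
\[
\kappa(\sigma\beta)-\kappa(\beta)=\xi\beta\quad\text{for $m$-a.e.\ }\beta.
\]
By Lemma~\ref{kappa}\eqref{chord}, $m$ is concentrated on $0$ and one further point $\beta_1$. This point has positive mass since $\iota_1$ is injective, and $\beta_1>0$ since $A_1$ is nondecreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
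For a faithful repetition, we may take $A_1=\exp_{h,\tau}$, $b_1=1$ and $\psi_1=0$. Then $v_p=u_p$, and the measure $\rho$ of Lemma~\ref{repr} represents $\exp_{h,\tau}$ on $\mathcal{U}$. This determines $\rho$, so the uniqueness follows from~\eqref{mix0}.

If $\sigma_2$ is constant, then Lemmas~\ref{const} and~\ref{ray} give (i). Otherwise, \eqref{rho} shows that $\exp_{h,\tau}(s)$ equals
\[
C\Gamma(B)(y_0-s)^{-B}\quad\text{if }\gamma=0,\qquad C\K_\gamma\left(B^{1/\gamma}(y_0-s)\right)\quad\text{if }\gamma>0.
\]
By the proof of Theorem~\ref{thm1}, the repetition is of type (Q) or (K), respectively. Since $\inf H_p=0$, the function $H_p$ is a positive multiple of $\sup u_p-u_p$. Thus~\eqref{volQ} and~\eqref{volK} give (ii) and (iii).

Conversely, assume (i). The number $\varepsilon\coloneqq\int e^{\omega u_p-\eta}d\mu=1-\int C\,d\mu$ is positive and independent of $p$. A faithful repetition is given by
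\[
\iota_k(p)\coloneqq C\mu(\X)^{1-k}+\varepsilon^{1-k}\exp\left(\omega u_p^{+k}-k\eta\right),
\]
where the first term is omitted if $C=0$.

Assume (ii) or (iii). Then $M(p)\coloneqq\sup u_p$ is finite. For $\beta>0$, the integral $\int e^{\beta(u_p-M(p))}d\mu$ equals $\Gamma(\lambda+1)a(p)\beta^{-\lambda}$ or $z\exp(a(p)\beta^{-\gamma})$, respectively. By Lemma~\ref{kappa}\eqref{smooth}, $M$ and $a$ are smooth. Set $y(p)\coloneqq\eta-\omega M(p)\geq0$. In case (ii), the identity
\[
1=\int_\X p\,d\mu=\lambda a(p)\int_0^\infty(y(p)+\omega t)^{\frac1{1-q}}t^{\lambda-1}dt
\]
forces $y(p)>0$ and $r\coloneqq(q-1)^{-1}-\lambda>0$. In case (iii), $V_p(0)>0$ gives $M(p)\in\mathcal{U}$, and so $y(p)>0$. In both cases we define
\[
H_p\coloneqq\frac{\omega(M(p)-u_p)}{y(p)}.
\]
Then $Z_p$ is as in (Q) or (K), with a positive smooth function $\tilde a$ in place of $a$.

In case (ii), the density $\iota_1(p)$ in~\eqref{denQ} is proportional to $p$, and hence equal to $p$. In case (iii), \eqref{Kint} gives
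\[
p=C\K_\gamma\left(y(p)(1+H_p)\right)=C\int_0^\infty\exp\left(-y(p)^\gamma\beta^{-\gamma}-\beta(1+H_p)\right)\frac{d\beta}\beta.
\]
Integrating over $\X$, we see that $r\coloneqq y(p)^\gamma-\tilde a(p)$ is positive and satisfies $Cz\K_\gamma(r^{1/\gamma})=1$. Thus $r$ is independent of $p$, and the density $\iota_1(p)$ in~\eqref{denK} equals $p$. In either case Proposition~\ref{explicit} provides a faithful repetition.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Type (K) is excluded by~\eqref{volK} at $t=0$. In type (R), we have $m(\{0\})=0$ because $Z_p(0)=\infty$, so $m$ is a Dirac measure by Lemma~\ref{ray}. This proves the first assertion. The second follows from Theorem~\ref{thm2}, where (iii) is excluded and $C=0$ in (i).
\end{proof}

\begin{remark}\label{regular}
Suppose that $I=(0,\infty)$ and that the formula for $\exp_{h,\tau}$ in (ii) or (iii) holds for all $s<\eta/\omega$. Then the repetition constructed above is also a repetition in the sense of \cite{MT}. By~\eqref{denQ} and~\eqref{denK}, we can take
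\[
\alpha_k(t)=t^{\frac{r+\lambda k}{r+\lambda}}\quad\text{in case (ii)},\qquad\alpha_k(t)=z^{1-k}t\quad\text{in case (iii)}.
\]
It remains to check that $\iota_k(\M)$ is a statistical model as in \cite[Definition~2.3]{MT}. The smoothness and measurability conditions there are clear, and three conditions are left.

The first is that $\iota_k(p)$ can be differentiated twice in $p$ under the integral sign. Fix $p$. Since $u_{p'}$ is bounded above for all $p'$ near $p$, we have $|T|=O(1+H_p)$. Thus, given $\varepsilon>0$, for $p'$ close to $p$ we have $|H_{p'}^{+k}-H_p^{+k}|\leq\varepsilon(1+H_p^{+k})$, and the first two derivatives of $H_{p'}^{+k}$ in $p'$ are $O(1+H_p^{+k})$. The integrand of~\eqref{mix} at $p'$ and its first two derivatives are then bounded by a constant multiple of
\[
Z_p(\beta)^{-k}\exp\left(-(1-2\varepsilon)\beta H_p^{+k}+2\varepsilon\beta+2\varepsilon\beta^{-\gamma}\right),
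\]
where $\gamma=0$ in case (ii). This is $\mu^{\otimes k}\otimes m$-integrable for small $\varepsilon$.

The second is that no nonzero tangent vector annihilates $\iota_k(p)$. Such a vector would annihilate the marginal $p$. This is impossible, since $1,T_1,\dots,T_n$ are linearly independent by the injectivity of $\theta^{-1}$.

The third is that the topology is that of pointwise convergence. The latter is metrizable, because the functions $A_k^{-1}\circ\iota_k(p)$ lie in a finite-dimensional space. If $\iota_k(p_j)\to\iota_k(p)$ pointwise, then $p_j\to p$ in $L^1(\mu)$ by Scheff\'e's lemma and~\eqref{marg}. Passing to a.e.\ convergent subsequences in~\eqref{family} gives $\theta(p_j)\to\theta(p)$.
\end{remark}

\begin{remark}\label{examples}
\begin{enumerate}
\item
For $q>1$ with $d(q-1)<2$, the family of all $q$-Gaussian densities on $\R^d$ satisfies (ii) with $\lambda=d/2$, and~\eqref{denQ} gives the classical multivariate Student densities. The repetitions in \cite[Section~7]{MT} are of type (Q) with $a$ constant, and they are defined on subfamilies in which the scale is fixed.
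\item
Let $\X$ be the hyperbolic space of dimension $d\geq2$ with its volume measure, and let $q>1$ satisfy $(d-1)(q-1)<1$. The densities
\[
\exp_q\left(-b\cosh\operatorname{dist}(\cdot,o)-\psi(b)\right)\quad\text{for }b>0\text{ and }o\in\X
\]
form a standard family, with $T$ the embedding as a hyperboloid. Here $V_p'(t)$ is proportional to $(t(t+2b))^{(d-2)/2}$. Hence this family has a faithful repetition if $d=2$, while for $d\geq3$ every repetition consists of product densities.
\item
On $\R$, consider a standard family with $u_p(x)=-\theta^1x^2-\theta^2x^4-\psi(p)$ and $\theta^1,\theta^2>0$. Then $V_p(t)$ is of order $t^{1/2}$ near $0$ and of order $t^{1/4}$ near $\infty$. For every $(h,\tau)$, all its repetitions consist of product densities.
\item
Type (K) appears for an ideal gas whose number of particles is free. Let $\X\coloneqq\bigsqcup_{j\geq0}(\R^d)^j$, where $(\R^d)^j$ carries $1/j!$ times the Lebesgue measure and the point $(\R^d)^0$ has mass $1$. For a positive definite matrix $S$, set
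\[
Q_S(x_1,\dots,x_j)\coloneqq\sum_{i=1}^j\langle x_i,Sx_i\rangle,\qquad a_S\coloneqq\det(S/\pi)^{-1/2},\qquad\gamma\coloneqq\frac d2.
\]
Then $Q_S(\X)=[0,\infty)$ and $\int e^{-\beta Q_S}d\mu=\exp(a_S\beta^{-\gamma})$. If $a_S<1$, set $y_S\coloneqq(1-a_S)^{-1/\gamma}\K_\gamma^{-1}(1)$. The densities $p_S\coloneqq\K_\gamma(y_S+Q_S)$ form a standard family of dimension $d(d+1)/2$, whose faithful repetition is
\[
\iota_k(p_S)=\K_\gamma\left((1+(k-1)a_S)^{1/\gamma}\left(y_S+Q_S^{+k}\right)\right).
\]
\item
Condition~\ref{cond} cannot be removed from Theorem~\ref{thm2}. On $\X=\{0,1\}$ with the counting measure, the densities with $p(1)>p(0)$ form a standard family for every $(h,\tau)$ with $(0,1)\subset I$. The products $p^{\otimes k}$ are a faithful repetition with $A_k=\exp$.
\item
It is also essential that the normalization in~\eqref{form} stands inside $A_k$, as it does for the maximizers of an entropy. If a factor depending on $p$ were allowed in front of $A_k$, then the scale family of any Gaussian scale mixture with a compactly supported mixing measure on $(0,\infty)$ would be admissible.
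\end{enumerate}
\end{remark}

\section{Proof of Theorem~\ref{thm3}}\label{pf3}
If $A_k$ does not depend on $k$, then~\eqref{key} is restrictive even for a single density. We can no longer differentiate along the family, and we use the commutativity of dilations instead.

\begin{proposition}\label{cocycle}
Let $\mu(\X)=\infty$ and let $\kappa$ be as in Lemma~\ref{kappa}. Let $\rho$ be a nonzero Radon measure on $(0,\infty)$ such that $\kappa<\infty$ $\rho$-a.e. Assume that, for each $j\in\N$, there are $g_j>0$ and $d_j\in\R$ with
\begin{equation}\label{self}
\Dil_{g_j}\rho=e^{-j\kappa-d_j\beta}\rho.
\end{equation}
If $g_1=1$, then $\rho$ is concentrated on at most two points. If $g_1\neq1$, then $\rho$ has the form~\eqref{rho} with $\gamma>0$.
\end{proposition}
\begin{proof}
If $g_1=1$, then $\kappa=-d_1\beta$ $\rho$-a.e., and the assertion follows from strict convexity. Assume $g_1\neq1$, and let $G$ be the multiplicative group generated by $(g_j)_{j\in\N}$. The support $\Sigma\subset(0,\infty)$ of $\rho$ is $G$-invariant, so it accumulates at $0$ and at $\infty$. By convexity, $\kappa$ is finite on $(0,\infty)$.

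Computing both sides of $\Dil_{g_1}\Dil_{g_j}\rho=\Dil_{g_j}\Dil_{g_1}\rho$ by~\eqref{self}, we obtain
\begin{equation}\label{comm}
\kappa(\beta/g_j)-\kappa(\beta)\equiv j\left(\kappa(\beta/g_1)-\kappa(\beta)\right)\quad\text{on }\Sigma.
\end{equation}
We also have
\begin{equation}\label{nosquare}
g_2\neq g_1^2.
\end{equation}
Otherwise $\Dil_{g_1}\Dil_{g_1}\rho=\Dil_{g_2}\rho$ would give $\kappa(\beta/g_1)\equiv\kappa(\beta)$ on the infinite set $\Sigma$, contrary to Lemma~\ref{kappa}\eqref{chord}.

We show that $G$ is dense in $(0,\infty)$. If not, then $G$ is generated by one element $g\neq1$, and $g_j=g^{n_j}$ for integers $n_j$ with $n_1\neq0$ and greatest common divisor $1$. Fix $\beta_0\in\Sigma$ and set
\[
\beta_i\coloneqq\beta_0g^{-i},\qquad x_i\coloneqq\frac{g\kappa(\beta_{i+1})-\kappa(\beta_i)}{g-1}\quad\text{for }i\in\mathbb{Z}.
\]
The number $x_i$ is the value at $0$ of the affine function which agrees with $\kappa$ at $\beta_i$ and $\beta_{i+1}$. Hence $x_i\neq x_{i+1}$ by strict convexity. Linear functions do not contribute to $x_i$, so~\eqref{comm} gives $x_{i+n_j}-x_i=j(x_{i+n_1}-x_i)$. Let $W$ be the complex span of all shifts of the sequence $(x_i)_{i\in\mathbb{Z}}$, and let $U$ be the shift operator on $W$. Then $U\neq1$ and
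\begin{equation}\label{shift}
U^{n_j}-1=j(U^{n_1}-1)\quad\text{for }j\in\N.
\end{equation}
For $j=2$ this is a nontrivial linear recurrence, so $W$ is finite-dimensional.

An eigenvalue $\zeta$ of $U$ satisfies $\zeta^{n_j}=1+j(\zeta^{n_1}-1)$. Suppose $\zeta^{n_1}\neq1$. Then $|\zeta|^{n_j}\to\infty$ and $|\zeta|^{n_{j+1}-n_j}\to1$. The first limit gives $|\zeta|\neq1$. The second then shows that $n_j$ is eventually constant, which contradicts the first. Thus $\zeta^{n_j}=1$ for all $j$, and so $\zeta=1$. Consequently $N\coloneqq U-1$ is nilpotent and nonzero. Apply~\eqref{shift} to a vector $x'$ with $Nx'\neq0$ and $N^2x'=0$. This gives $n_2=2n_1$, contrary to~\eqref{nosquare}.

Hence $G$ is dense and $\Sigma=(0,\infty)$. We now determine $\kappa$. Set $s_j\coloneqq\log g_j$ and $f(t)\coloneqq(\kappa-D\kappa)(e^{-t})$. The operator $1-D$ annihilates $\beta$ and commutes with dilations, so~\eqref{comm} becomes
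\begin{equation}\label{feq}
f(t+s_j)-f(t)=j\left(f(t+s_1)-f(t)\right)\quad\text{for }t\in\R.
\end{equation}
It follows that the positive function $f'(t)=e^{-2t}\kappa''(e^{-t})$ satisfies $f'(t)=\int f'(t+s)d\pi(s)$ for
\[
\pi\coloneqq\sum_{j=1}^\infty2^{-j}\left(\frac1j\delta_{s_j-s_1}+\frac{j-1}j\delta_{-s_1}\right).
\]
The atoms of $\pi$ generate $\log G$. By Proposition~\ref{deny}, $f'(t)=C_0+C_1e^{\gamma t}$ with $\gamma\neq0$. Substitution into~\eqref{feq} gives
\[
C_0(s_j-js_1)=0,\qquad C_1\left(g_j^\gamma-1-j(g_1^\gamma-1)\right)=0.
\]
By~\eqref{nosquare}, we have $C_0=0$ and hence $C_1>0$. Lemma~\ref{kappa}\eqref{power} now shows that $\gamma>0$ and
\[
\kappa(\beta)=L\beta^{-\gamma}+M\beta+\log z
\]
with $L,z>0$ and $M\in\R$. Since $g_j^\gamma=1+j(g_1^\gamma-1)$ is positive for all $j$, we have $g_1>1$. Thus $B\coloneqq L/(g_1^\gamma-1)$ is positive and $Bg_j^\gamma=B+jL$.

Finally, for $y_0\in\R$, consider the Radon measure $\tilde\rho\coloneqq\exp(B\beta^{-\gamma}+y_0\beta)\rho$ on $(0,\infty)$. By~\eqref{self},
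\[
\Dil_{g_j}\tilde\rho=z^{-j}e^{y_j\beta}\tilde\rho,\qquad\text{where }y_j\coloneqq y_0(g_j^{-1}-1)-jM-d_j.
\]
Choose $y_0$ so that $y_1=0$. Since $\Dil_{g_1}$ and $\Dil_{g_j}$ commute, we get $y_j/g_1=y_j$, that is, $y_j=0$ for all $j\in\N$. Therefore $\Dil_{g_{j+1}/g_j}\tilde\rho=z^{-1}\tilde\rho$. As $g_{j+1}/g_j\to1$, the left-hand side converges vaguely to $\tilde\rho$, so $z=1$. Then $\tilde\rho$ is invariant under the dense group $G$, and hence under all dilations. It is thus a multiple of $d\beta/\beta$, which proves~\eqref{rho}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
We use Lemma~\ref{repr}. Since $\kappa_p(0)=\infty$, convexity shows that $\rho$ is concentrated on one open half-line. This half-line is $(0,\infty)$ because $A$ is nondecreasing. Thus $e^{\beta v_p}$ is integrable for some $\beta>0$, and $v_p$ is unbounded below because $\mu(\X)=\infty$. For each $k$ and $p$, the arguments in~\eqref{form} therefore form an interval which is unbounded below. Any two such intervals overlap, so $\rho_k=\rho$ for all $k$, and $\rho$ represents $A$ on their union.

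Fix $p\in\M$. Then~\eqref{key} is~\eqref{self} with $\kappa=\kappa_p$, $g_j=\sigma_{j+1}(p)$ and $d_j=\xi_{j+1}(p)$. Proposition~\ref{cocycle} and~\eqref{Kint} give~\eqref{list}, where a single exponential corresponds to $\omega_1=\omega_2$.

We turn to the converse. For $A(s)=C_1e^{\omega_1s}+C_2e^{\omega_2s}$, choose $b>0$ and $\xi\in\R$ such that
\[
\int_\R e^{-\omega_ibx^2}dx=e^{\omega_i\xi}\quad\text{for }i=1,2.
\]
This is a linear system in $(\log b,\xi)$, which is nonsingular if $\omega_1\neq\omega_2$ and is a single equation otherwise. Let $A(s_0)=1$. On $\X=\R$ with the Lebesgue measure, the functions
\[
A\Big(s_0-k\xi-b\sum_{j=1}^k(x_j-v)^2\Big)\quad\text{for }v\in\R
\]
are probability densities satisfying~\eqref{marg}. For $k=1$ they form a family with the deformed exponential function $A$, and for general $k$ they give the required repetition.

For $A(s)=C\K_\gamma(\eta-\omega s)$, let $\X=[0,\infty)$ and
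\[
\mu\coloneqq\delta_0+\sum_{j=1}^\infty\frac{x^{\gamma j-1}}{j!\,\Gamma(\gamma j)}dx,\qquad\text{so that}\quad\int_\X e^{-\beta x}d\mu(x)=\exp(\beta^{-\gamma}).
\]
Choose $r>0$ with $C\K_\gamma(r^{1/\gamma})=1$. By~\eqref{Kint}, the functions
\[
C\K_\gamma\Big((r+ka)^{1/\gamma}\Big(1+a^{-1/\gamma}\sum_{j=1}^kx_j\Big)\Big)\quad\text{for }a>0
\]
are probability densities satisfying~\eqref{marg}. For $k=1$ they form a standard family with the deformed exponential function $A$ and the coordinate $(1+r/a)^{1/\gamma}$. For general $k$ they give its faithful repetition with $A_k=A$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item
The functions in~\eqref{list} decay faster than any power as $s\to-\infty$. Under the assumptions of Theorem~\ref{thm3}, the choice $\alpha_k=\mathrm{id}_I$ is therefore impossible for every deformed exponential function with a power tail, whatever $b_k$ and $\psi_k$ are. In particular, for $\exp_q$ with $q>1$, the functions $\alpha_k$ of \cite{MT} cannot be dispensed with.
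\item
The choice $\alpha_k=\mathrm{id}_I$ together with $b_k=1$ corresponds to the generalized independence of Fujimoto and Murata \cite{FM} (see \cite[Remark~7.10]{MT}). In this case $g_1=1$ in Proposition~\ref{cocycle}. Under the same assumptions, this notion is thus compatible with the marginal condition only for sums of at most two exponentials. The first example in the proof above shows that all such sums occur.
\end{enumerate}
\end{remark}

\end{document}
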